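\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A sharp lower bound for the excess distortion\\ of scalar Gersho quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The codecells of a Gersho quantizer are intervals of equal distortion. Kreitmeier proved that such quantizers are asymptotically optimal for weakly unimodal densities with finite Zador constant, and asked what happens for singular distributions. Fix an exponent $r>1$ and let $\gamma_n$ be the relative excess of the $n$-level Gersho distortion over the optimal one. We prove that $\sum\gamma_n/n=\infty$ for every non-atomic singular distribution with a finite moment of order larger than $r$. This threshold is exact. For instance, $\gamma_n=O(1/\log n)$ occurs in this class, whereas $\gamma_n=O(1/\log^{1+\delta}n)$ with $\delta>0$ does not. We also show that the least possible value of $\limsup\gamma_n$ in quantization dimension at most $d<1$ has the exact order $1/d-1$. Both lower bounds follow from one non-asymptotic inequality.
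\end{abstract}

\section{Introduction and notation}

Fix $r>1$. Throughout the paper $\mu$ is a non-atomic Borel probability measure on $\mathbb R$ with finite $r$-th moment. An $n$-level quantizer is a measurable map $q:\mathbb R\to\mathbb R$ with at most $n$ values. The values are its codepoints, their preimages are its codecells, and $\int|x-q(x)|^r\,d\mu(x)$ is its distortion. We write $D_n$ for the least distortion of an $n$-level quantizer and put $Q=2^{-r}(1+r)^{-1}$.

If $\mu$ has a finite moment of some order larger than $r$, and $h$ is the density of its absolutely continuous part, then Zador's theorem \cite[Theorem 6.2]{GL00} states that
\begin{equation}\label{zador}
n^rD_n\to Q\Big(\int h^{1/(1+r)}\,dx\Big)^{1+r}.
\end{equation}
For singular $\mu$ this limit, the Zador constant, is zero. The decay of $D_n$ is then measured by the lower quantization dimension
\[
\underline d(\mu)=\liminf_{n\to\infty}\frac{r\log n}{-\log D_n}.
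\]

Gersho \cite{Ge79} argued that at high rates all cells of an optimal quantizer carry about the same distortion. Kreitmeier \cite{Kr} turned this observation into a design rule.

\begin{definition}
An $n$-level Gersho quantizer has exactly $n$ codecells, these are intervals, each codepoint is optimal for its cell, and all cells contribute the same amount to the distortion.
\end{definition}

Such quantizers exist for every $n$ and all have the same distortion $D_n^G$ \cite[Propositions 2.4 and 2.5]{Kr}. We study their \emph{excess}
\[
\gamma_n=\frac{D_n^G}{D_n}-1\ge0 .
\]
The main theorem of \cite{Kr} gives asymptotic optimality for weakly unimodal densities with finite Zador constant. Singular distributions and rates of convergence are left open there \cite[Remarks 4.4 and 4.7]{Kr}.

Related work concerns either densities or orders of magnitude. Delattre, Fort and Pag\`es \cite{DFP} justified Gersho's observation for a large class of scalar densities. Zhu \cite{Zhu} proved it up to constant factors for a class of Moran measures. Kesseb\"ohmer, Niemann and Zhu \cite{KNZ} showed that balanced dyadic partitions, in the tradition of Birman and Solomjak \cite{BS}, attain the upper quantization dimension of every compactly supported measure. None of these results bounds $\gamma_n$ from below.

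Our main result (cf. Theorem \ref{main}) says that $n^rD_n$ can decrease substantially only if the Gersho quantizers are suboptimal by a corresponding amount. There is a constant $K=K(r)$ such that
\begin{equation}\label{rule}
\log\frac{m^rD_m}{M^rD_M}\le K+K\sum_{n=m}^M\frac{\gamma_n}{n}
\end{equation}
whenever $K\le m\le M$ and $\gamma_n\le n/K$ for $m\le n\le M$. No regularity of $\mu$ is assumed. It follows that $\sum\gamma_n/n$ diverges for every singular $\mu$ with a finite moment of order larger than $r$, and that $\limsup\gamma_n\ge (r/K)(1/d-1)$ if $\underline d(\mu)\le d$.

Section two prepares the proof and section three carries it out. In section four we construct singular distributions which show that the divergence condition is exact for regular rates, and that the bound in terms of $d$ is sharp up to a constant factor for all $d\in(0,1)$ (cf. Corollary \ref{sharp}). Section five contains some comments and open questions.

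Several tools are borrowed. The quadrangle inequality and the exchange argument in Lemma \ref{lagr} are standard in quantizer design and for shortest paths \cite{WZ,AST}. Measuring the defect of a cell against a value function is customary in Aubry--Mather theory. Lemma \ref{equi} uses the almost orthogonality behind the large sieve. The numbers $\beta(I)$ are modelled on those of Jones \cite{Jo}, and Lemma \ref{decay} is a decay estimate of Campanato type.

The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $r$. We write $|I|$ for the length of an interval and $LI$ for the concentric interval of length $L|I|$.

\section{Quantizers as partitions of the unit interval}

Let $X:(0,1)\to\mathbb R$ be the quantile function of $\mu$. It is strictly increasing. For $I=[x,y]\subset[0,1]$ put
\[
W(I)=W(x,y)=\min_{a\in\mathbb R}\int_I|X(u)-a|^r\,du .
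\]
If $x<y$, the minimizer $a(I)$ is the unique solution of $\int_I\psi(X-a)\,du=0$, where $\psi(y)=|y|^{r-1}\operatorname{sign}y$. It is continuous and nondecreasing in both endpoints of $I$. The function $W$ is continuous, strictly increasing under inclusion, and superadditive.

The number $D_n$ is the minimum of $\sum W(I)$ over partitions of $[0,1]$ into $n$ intervals. A Gersho quantizer corresponds to the partition whose cells all satisfy $W(I)=\eps_n$, where
\[
\eps_n=D_n^G/n .
\]
For $\eps>0$ define $0=u_0<u_1<\dots<u_N\le 1$ by $W(u_{i-1},u_i)=\eps$, continuing until $W(u_N,1)<\eps$. We call these points the \emph{$\eps$-orbit}, the intervals between them the \emph{$\eps$-cells}, and $[u_N,1]$ the remainder. By monotonicity, $N=N(\eps)$ is the largest number of non-overlapping intervals with $W\ge\eps$, and $N(\eps)=n$ exactly for $\eps_{n+1}<\eps\le\eps_n$.

By superadditivity, an interval $J$ meets at most $W(J)/\eps+2$ members of a non-overlapping family with $W\ge\eps$. We use this count repeatedly. In particular,
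\begin{equation}\label{doubling}
N(\eps/A)\le 6A\,N(\eps)\qquad(A\ge1,\ \eps\le\eps_1).
\end{equation}

Next we charge a price $t>0$ for each cell. Let $V_t(y)$ be the minimum of $\sum_{i=1}^k(W(p_{i-1},p_i)+t)$ over all $k\ge1$ and $0=p_0\le\dots\le p_k=y$. This function is continuous and strictly increasing in $y$, and $V_t(0)=t$. For $I=[x,y]$ we write $V_t(I)=V_t(x,y)=V_t(y)-V_t(x)$ and call this the $V_t$-length of $I$. Appending one cell shows that
\begin{equation}\label{calib}
V_t(I)\le W(I)+t .
\end{equation}

\begin{lemma}\label{lagr}
\emph{(a)} The sequence $t_n=D_n-D_{n+1}$ is nonincreasing, and $V_{t_n}(1)=D_n+nt_n$.

\emph{(b)} If $t\le t'$, then $V_t(I)\le V_{t'}(I)\le\frac{t'}{t}V_t(I)+t'\log\frac{t'}{t}$.
\end{lemma}

\begin{proof}
For $x\le x'\le y\le y'$ we have
\[
W(x,y)+W(x',y')\le W(x,y')+W(x',y).
\]
To see this, take the two codepoints from the right hand side, use the smaller one on $[x,y]$ and the larger one on $[x',y']$.

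Let $(p_i)_{i=0}^k$ and $(q_i)_{i=0}^l$ be partitions starting at $0$, with $l>k$ and $q_{k+1}\le p_k$. The least $i\ge0$ with $q_{i+2}\le p_{i+1}$ also satisfies $p_i\le q_{i+1}$. Hence the partitions
\[
(q_0,\dots,q_{i+1},p_{i+1},\dots,p_k),\qquad(p_0,\dots,p_i,q_{i+2},\dots,q_l),
\]
which have $k+1$ and $l-1$ cells, have no larger total distortion than the original two. For $l=k+2$ and $p_k=q_l=1$ this gives $2D_{k+1}\le D_k+D_{k+2}$, and (a) follows.

Let $I=[x,y]$. Outside a discrete set of values of $t$, the optimal numbers of cells $k$ for $V_t(x)$ and $l$ for $V_t(y)$ are unique, and $\partial_tV_t(I)=l-k$. The exchange above would produce optimal partitions with other numbers of cells, so it must be impossible. Therefore $l\ge k$. Moreover, if $l>k$, an optimal partition $(q_i)$ of $[0,y]$ has $q_{k+1}>x$, whence $V_t(I)\ge(l-k-1)t$. Thus $0\le\partial_tV_t(I)\le1+V_t(I)/t$. Integration gives (b).
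\end{proof}

\begin{proposition}\emph{\textbf{(Value of one more codepoint)}}\label{incr}
There is $C_1=C_1(r)$ such that $t_n\le C_1\eps_n$ for all $n$. Consequently,
\begin{equation}\label{steps}
\frac{D_{n+1}}{D_n}\ge1-\frac{C_1(1+\gamma_n)}n,\qquad
\frac1{1+\gamma_n}\le\frac1{1+\gamma_{n+1}}+\frac{C_1+1}n .
\end{equation}
\end{proposition}

\begin{proof}
An optimal partition into $n+1$ cells has adjacent cells $I,I'$ whose midpoints lie in the same $\eps_n$-cell. By reflection we may assume that $I$ is the left one and $|I|\le|I'|$. Affine changes of $u$ and $X$ multiply all distortions by one factor. So we may also assume $|I|=2$, $a(I)=0$ and $a(I')=2$.

Optimality gives $X\le1$ a.e. on $I$ and $X\ge1$ a.e. on $I'$. Since $\int_I\psi(X)=0$, we get $\int_I|X|^{r-1}\le4$. Using the codepoint $2$ on $I$ shows that
\[
t_n\le\int_I(|X-2|^r-|X|^r)\le C .
\]
It remains to show $\eps_n\ge c$. Let $H$ be the right half of $I$. Then $H$ and $H+1$ lie in one $\eps_n$-cell, and $0\le1-X(u)\le X(u+1)-X(u)$ a.e. on $H$. Hence $\|1-X\|_{L^r(H)}\le2\eps_n^{1/r}$.

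Now assign $H$ to the codepoint $2$ and move the codepoint $0$ to $-s$, where $0<s\le1$. With $o(1)$ referring to $\eps_n\to0$, the distortion changes by
\[
o(1)+r\int_0^s\int_{I\setminus H}\psi(X+y)\,du\,dy .
\]
Here $\int_{I\setminus H}\psi(X)=-\int_H\psi(X)=-1+o(1)$, and
\[
|\psi(X+y)-\psi(X)|\le Cy^{\min(1,r-1)}(1+|X|^{r-1}).
\]
For a small $s=s(r)$ the change is therefore at most $-rs/2+o(1)$. It cannot be negative, so $\eps_n\ge c$. Finally, (\ref{steps}) follows from $n\eps_n=(1+\gamma_n)D_n$ and $\eps_{n+1}\le\eps_n$.
\end{proof}

\section{A lower bound for the excess at high rates}

For a compact interval $I=[x,y]\subset(0,1)$ let $\Delta(I)=X(y)-X(x)$, let $\ell_I$ be the chord of $X$ over $I$, and put
\[
\beta(I)=\frac{\sup_I|X-\ell_I|}{\Delta(I)}\le1 .
\]
We set $\beta(I)=1$ if $I\not\subset(0,1)$. If $J\subset I\subset(0,1)$ and $\theta=|J|/|I|$, the triangle inequality gives
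\begin{equation}\label{flat}
\begin{gathered}
\Big|\frac{\Delta(J)}{\Delta(I)}-\theta\Big|\le2\beta(I),\qquad
\beta(J)\Delta(J)\le2\beta(I)\Delta(I),\\
\Big|\frac{(W(J)/|J|)^{1/r}}{\Delta(I)}-Q^{1/r}\theta\Big|\le\beta(I).
\end{gathered}
\end{equation}
Thus, if $\beta(I)$ is small compared with $\theta$, then $\beta(J)$ is small and $W(J)/W(I)$ is close to $\theta^{1+r}$ in ratio.

The following informal picture guides the proof. Where $X$ is affine, $n^rD_n$ does not change with $n$. A deviation $\beta$ from affinity lowers it by a relative amount of order $\beta^2$. On the other hand, a cell boundary which misses the midpoint of the adjacent codepoints by $\beta$ can be moved with a gain of order $\beta^2$, and this gain is part of the excess. There are three obstacles. The boundaries might avoid the places where $X$ is irregular, nothing is known beforehand about the smoothness of $X$, and smooth deviations produce almost no gain. The next three lemmas deal with them in this order.

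For $\eps\le\eps_1$ put $t(\eps)=t_{N(\eps)}$ and $\gamma(\eps)=\gamma_{N(\eps)}+1/N(\eps)$. The function $t(\cdot)$ is nondecreasing. For $\eps\le\eps_1/2$ let
\[
E(\eps)=N(\eps)\int_\eps^{2\eps}\gamma(s)\,\frac{ds}s\ \ge\ \log2 .
\]

\begin{definition}
Let $0<\lambda<1$. We call $\eps\le\eps_1/2$ $\lambda$-admissible if $\lambda s\le t(s)\le s/\lambda$ for all $s\in[\eps,2\eps]$.
\end{definition}

\begin{lemma}\label{equi}
Let $\lambda,\delta\in(0,1)$ and let $\eps$ be $\lambda$-admissible. There are $\eps_*\in[\eps,2\eps]$ and $g:[0,1]\to[0,1]$ with the following properties. Rescale $X$ so that $\eps_*=1$, and put $t_*=t(\eps_*)$, $A=1+t_*$ and $V=V_{t_*}$.
\begin{itemize}
\item[(a)] If $g(z)<\delta$ and $|v-V(z)|\le1/\delta$, then there is a triple $u^-<u<u^+$ in $[0,1]$ such that $|V(u)-v|\le\delta$,
\[
W(u^-,u)=W(u,u^+)\in[1-\delta,1+\delta],\qquad V(u^-,u),\,V(u,u^+)\ge A-2\delta,
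\]
and
\begin{equation}\label{almost}
W(u^-,y)+W(y,u^+)\ge2W(u,u^+)-g(z)\qquad(u^-\le y\le u^+).
\end{equation}
\item[(b)] If the points $z_i$ are taken one each from non-overlapping intervals with $W\ge\delta$, then $\sum g(z_i)\le C'E(\eps)$, where $C'=C'(r,\lambda,\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $\lambda$, and $C'$ also on $\delta$. Let $w$ be the reciprocal of a large integer, to be chosen in terms of $r,\lambda,\delta$.

\smallskip\noindent
1. \emph{We choose a random orbit.}
For $s\in[\eps,2\eps]$ let $(u_i)$ be the $s$-orbit, $n=N(s)$ and $t=t(s)$. By (\ref{calib}) the defects
\[
e_i=s+t-V_t(u_{i-1},u_i)
\]
are nonnegative. We have $V_t(u_n)\ge V_t(1)-s-t$ and $D_n\ge ns(1-\gamma_n)$. Hence Lemma \ref{lagr}(a) gives
\[
\sum_{i=1}^ne_i\le ns-D_n+s+2t\le CsN(s)\gamma(s).
\]
Divide $[\eps,2\eps]$ into $1/w$ equal intervals. On one of them, say $\Omega$, the function $t(\cdot)$ varies by at most $2w\eps/\lambda$. Let $s$ be uniformly distributed on $\Omega$. Choose $\eps_*\in\Omega$ so that its total defect does not exceed the mean, and rescale as in the statement. Then $\EE\sum e_i\le CE(\eps)/w$ and $|\Omega|\ge w/2$. By Lemma \ref{lagr}(b), for all $s\in\Omega$ and all $I$,
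\begin{equation}\label{close}
|s-1|+|t(s)-t_*|\le Cw,\qquad|V_{t(s)}(I)-V(I)|\le Cw(1+V(I)).
\end{equation}

\smallskip\noindent
2. \emph{We estimate correlations between phases.}
For $z\in[0,1]$ let $u_i$ be the last point of the $s$-orbit with $u_i\le z$, and define
\[
\Theta_s(z)=i+\frac{V_{t(s)}(u_i,z)}{s+t(s)},\qquad H_s(z)=e_1+\dots+e_i .
\]
The quotient lies in $[0,1)$. Fix $x<y$ and put
\[
f(s)=\Theta_s(y)-\Theta_s(x),\qquad h(s)=H_s(y)-H_s(x),\qquad F(s)=\frac{V_{t(s)}(x,y)}{s+t(s)} .
\]
Then $f(s)=F(s)+h(s)/(s+t(s))$. With $R=V(x,y)/A$, relation (\ref{close}) gives $|F(s)-R|\le Cw(1+R)$.

Let $s'\in\Omega$ and $t'=t(s')$. Apply (\ref{calib}) with the price $t'$ to the full $s$-cells, and (\ref{close}) to the two pieces which end at $x$ and $y$. This yields
\[
(s'+t')F(s')=V_{t'}(x,y)\le(s+t')f(s)+Cw ,
\]
and therefore
\[
F(s')-F(s)+\frac{s'-s}{s+t'}F(s')\le C(h(s)+w).
\]
Together with the same inequality for $s$ and $s'$ interchanged, we obtain
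\[
\Big|f(s')-f(s)+\frac RA(s'-s)\Big|\le C\big(h(s)+h(s')+w+wR|s'-s|\big).
\]
For an integer $k\ge1$ take $s'=s+A/(2kR)$. If $s,s'\in\Omega$, it follows that
\[
|e^{2\pi \mathrm{i}kf(s)}+e^{2\pi \mathrm{i}kf(s')}|\le Ck(h(s)+h(s')+w).
\]
Integration over $s$ gives
\begin{equation}\label{corr}
|\EE\, e^{2\pi \mathrm{i}kf(s)}|\le Ck(\EE h+w)+\frac C{wR}.
\end{equation}

\smallskip\noindent
3. \emph{We show that few places are rarely visited.}
Cut $(0,1]$ into \emph{slots} $(z',z]$ of $V$-length $\delta$, the last one being possibly shorter. Put $p=\delta/(8A)$. A full slot is \emph{rare} if the $s$-orbit meets it with probability less than $p$.

For small $w$, relation (\ref{close}) shows that the orbit meets a full slot $(z',z]$ whenever the fractional part of $\Theta_s(z)$ is at most $2p$. For a rare slot, the law of $\Theta_s(z)$ modulo one thus has discrepancy larger than $p$. The Erd\H{o}s--Tur\'an inequality \cite[Chapter 1]{Mo} bounds the discrepancy of a law $\nu$ by $C(1/k_0+\sum_{k=1}^{k_0}|\hat\nu(k)|/k)$. So there are $k_0$ and $\eta>0$, depending only on $r,\lambda,\delta$, such that
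\[
\sum_{k=1}^{k_0}|\EE\, e^{2\pi \mathrm{i}k\Theta_s(z)}|^2\ge\eta
\]
at the right endpoint $z$ of every rare slot.

Let $P=\lceil3k_0/\eta\rceil$. If $P$ unit vectors $\phi_j\in L^2(\Omega)$ have pairwise inner products of modulus at most $1/P$, then their Gram matrix has norm at most $2$, and $\sum_j|\EE\phi_j|^2\le2$. As $P\eta>2k_0$, the right endpoints of any $P$ rare slots include a pair $x<y$ for which the left hand side of (\ref{corr}) exceeds $1/P$ for some $k\le k_0$.

With the constant from (\ref{corr}), take $w$ so small that $Ck_0w\le1/(3P)$, and then $R_0$ so large that $C/(wR_0)\le1/(3P)$. If the $P$ endpoints have mutual $V$-distances at least $AR_0$, the nondecreasing function $z\mapsto\EE H_s(z)$ must grow by at least $1/(3PCk_0)$ between the first and the last. Keep every $\lceil AR_0/\delta\rceil$-th rare slot and form consecutive groups of $P$. By step 1, there are at most $C'E(\eps)$ rare slots.

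\smallskip\noindent
4. \emph{We define $g$.}
Put $g_S=1$ if the slot $S$ is rare or lies within $V$-distance $A+1$ of $0$ or $1$. An orbit point $u_i$ in any other slot $S$ has $0<i<N(s)$. For such $S$ we can choose $s\in\Omega$ and $u_i\in S$ with
\[
g_S:=e_i+e_{i+1}\le p^{-1}\,\EE\sum_{u_j\in S}(e_j+e_{j+1}).
\]
Then $\sum_Sg_S\le C'E(\eps)$. Let $g(z)$ be the maximum of $\min(1,g_S)$ over the slots within $V$-distance $1/\delta$ of $z$.

In the situation of (a), the value $v$ is taken by $V$ in one of these slots. We use its triple $(u_{i-1},u_i,u_{i+1})$. With $t=t(s)$, inequality (\ref{calib}) gives
\[
W(u^-,y)+W(y,u^+)\ge V_t(u^-,u^+)-2t=2s-g_S ,
\]
which proves (\ref{almost}). The other claims in (a) follow from (\ref{close}) if $w$ is small.

At most $C'E(\eps)$ of the $\eps_*$-cells have $V$-length below $1/2$, because each of these has defect above $1/2$. Every $\eps_*$-cell, and the remainder, contains at most $1/\delta+2$ of the points $z_i$. So the points in the short cells and in the remainder contribute at most $C'E(\eps)$. Each slot is within $V$-distance $1/\delta$ of at most $C'$ of the other points. This proves (b).
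\end{proof}

\begin{lemma}\label{rigid}
Let $\lambda,b\in(0,1)$ and $L\ge1$. There are $\kappa\in(0,1)$ and $C'$, depending only on $r,\lambda,b,L$, with the following property. If $\eps/\kappa$ is $\lambda$-admissible, then a non-overlapping family of intervals $I$ with $\eps/2\le W(I)\le\eps$ and $\beta(LI)>b$ has at most $C'E(\eps/\kappa)$ members.
\end{lemma}

\begin{proof}
Constants may depend on $\lambda$. Given $X$, $t\in[\lambda,1/\lambda]$ and $z$, put $A=1+t$ and $V=V_t-V_t(z)$. We speak of a \emph{$\delta$-configuration} if the range of $V$ contains $[-1/\delta,1/\delta]$ and
\[
W(J)\le1+\delta\quad\text{for all intervals }J\subset\{|V|\le1/\delta\}\text{ with }V(J)\le A-\delta .
\]
We shall prove the following claim.
\begin{itemize}
\item[$(*)$] There are $\kappa,\delta\in(0,1)$ such that, in every $\delta$-configuration, $\beta(LI)\le b$ for all intervals $I\ni z$ with $\kappa/4\le W(I)\le\kappa$.
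\end{itemize}

\noindent
1. \emph{We deduce the lemma from $(*)$.}
Apply Lemma \ref{equi} at $\eps/\kappa$ with $\delta'=\min(\delta,\kappa)/4$. After its rescaling, the members of the family have $W\in[\kappa/4,\kappa]$. Every $z$ with $g(z)<\delta'$ gives a $\delta$-configuration. Indeed, an interval $J$ as above lies in the cell $[u,u^+]$ of the triple which belongs to $v=V_{t_*}(\min J)-\delta'$. By $(*)$ we have $g\ge\delta'$ on each member of the family, and Lemma \ref{equi}(b) bounds their number.

\smallskip\noindent
2. \emph{We show that configurations cannot degenerate.}
Let $\delta$ be small, $U=V^{-1}$ and $J_v=[U(v),U(v+A-\delta)]$. Let $J=J_v$ with $|v|\le1/(2\delta)$. Suppose that $S$ is an initial or final piece of $J$, and that $S'$ is an interval adjacent to $J$. Applying (\ref{calib}) to $J\setminus S$ and to $J\cup S'$ gives
\begin{equation}\label{pieces}
\int_S|X-a(J)|^r\le V(S)+2\delta,\qquad\int_{S'}|X-a(J)|^r\ge V(S')-2\delta .
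\end{equation}
Assume $V(S)\le\lambda/4$ and $\delta\le\lambda/16$. Let $J'$ be the interval of $V$-length $A-\delta$ which overlaps $J$ exactly in $S$. By (\ref{calib}), and by using $a(J')$ as a codepoint for the union,
\[
2+2\delta+\frac\lambda2\le W(J\cup J')\le1+\delta+\big((1+\delta)^{1/r}+|a(J)-a(J')|\,|J|^{1/r}\big)^r .
\]
Hence $|a(J)-a(J')|^r|J|\ge c$. On the other hand, (\ref{pieces}) for $J$ and $J'$ gives $|a(J)-a(J')|^r|S|\le2^r(V(S)+2\delta)$. Thus
\begin{equation}\label{short}
|S|\le C(V(S)+\delta)|J| .
\end{equation}
So there is $s_0>0$ such that, for $0\le s\le s_0$, the intersection of $J_v$ and $J_{v+s}$ contains at least half of each. Their lengths then differ by a factor of at most $2$, and their codepoints by at most $C|J_v|^{-1/r}$.

By affine changes of $u$ and $X$ which preserve $W$ and $\beta$, arrange that $z=0$, $|J_0|=1$ and $a(J_0)=0$. From now on, constants may also depend on the bounded range of $v$ under consideration. On such a range we obtain $c\le|J_v|\le C$ and $|a(J_v)|\le C$, hence $|X(U(v))|\le C$ by monotonicity. Now (\ref{pieces}) and (\ref{short}) yield
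\[
c(s-2\delta)\le U(v+s)-U(v)\le C(s+\delta)\qquad(0\le s\le s_0).
\]

\smallskip\noindent
3. \emph{We pass to a limit.}
Consider normalized configurations with $\delta\to0$. By Helly's theorem, $t$, $U$ and $X$ converge along a subsequence. We use the same letters for the limits. The limit $U$ is a locally bi-Lipschitz map of $\mathbb R$ onto an open interval, on which $X$ is nondecreasing and locally bounded. With $V=U^{-1}$ we have $W(I)\ge V(I)-t$, with equality if $V(I)=A$. Put
\[
Tu=U(V(u)+A),\qquad a_+(u)=a([u,Tu]),\qquad a_-(u)=a_+(T^{-1}u).
\]
These functions are continuous and nondecreasing. The function
\[
(x,y)\mapsto\int_x^y|X-a_+(u)|^r-V(x,y)
\]
is minimal at $(u,Tu)$. Differentiating at either endpoint gives
\[
V'=(a_+-X)^r=(X-a_-)^r\quad\text{a.e.}
\]
By monotonicity and continuity, the following identities therefore hold everywhere:
\begin{equation}\label{voronoi}
X=\tfrac12(a_-+a_+),\qquad V'=\rho^r,\quad\text{where }\rho=\tfrac12(a_+-a_-).
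\end{equation}
In particular $c\le\rho\le C$, and $T$ is $C^1$ with $T'(u)=\rho(u)^r/\rho(Tu)^r$.

\smallskip\noindent
4. \emph{We show that the limits are uniformly $C^1$.}
Put
\[
\Pi(u,a)=\int_u^{Tu}\psi'(X(y)-a)\,dy,\qquad P(u)=\rho(u)^{r-1}+T'(u)\rho(Tu)^{r-1}.
\]
Comparing the equations $\int_u^{Tu}\psi(X-a_+(u))=0$ at two points $u<u'$, we get, locally uniformly as $u'-u\to0$,
\begin{equation}\label{implicit}
\int_{a_+(u)}^{a_+(u')}\Pi(u,a)\,da=(P(u)+o(1))(u'-u).
\end{equation}
Here $c\le P\le C$. Also $\Pi\ge c$, because $|X-a|\le C$ and $\int_u^{Tu}|X-a|^r\ge1$. Thus $a_+$ is Lipschitz, and so are $a_-$, $X$, $\rho$, $T'$ and $P$.

Next suppose that $u'-u\le C(X(u')-X(u))^\alpha$ on bounded ranges. This is trivial for $\alpha=0$. Let $B=[a_+(u),a_+(u')]$, and let $\nu$ be the image under $X$ of Lebesgue measure on a sufficiently large bounded range. Summing (\ref{implicit}) over fine subdivisions of $[u,u']$, and splitting the $\nu$-integral according to the distance from $B$, we obtain
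\[
u'-u\le C\int\!\!\int_B|x-a|^{r-2}\,da\,d\nu(x)
\le C|B|\sum_{j\ge0,\ 2^j|B|\le C}(2^j|B|)^{\alpha+r-2}\le C|B|^{\alpha'},
\]
where $\alpha'=\min(1,\alpha+(r-1)/2)$. By (\ref{voronoi}) we have $|B|\le2(X(u')-X(u))$. So $\alpha$ may be replaced by $\alpha'$, and finitely many repetitions lead to $\alpha=1$.

Hence $X$ is bi-Lipschitz and $\nu$ has a bounded density. Since translation is continuous on $L^1_{\rm loc}$, the function $\Pi$ has a modulus of continuity which is the same for all limits. Now (\ref{implicit}) gives $a_+'(u)=P(u)/\Pi(u,a_+(u))$. By (\ref{voronoi}), $X'$ is bounded below and has a modulus of continuity, both uniformly over all limits.

\smallskip\noindent
5. \emph{We prove $(*)$.}
An interval $I\ni0$ with $W(I)\le1$ lies in $\{|V|\le A\}$. By step 4 we can therefore choose $\kappa$ so that, in every limit, $\beta(LI)\le b/2$ whenever $0\in I$ and $0<W(I)\le\kappa$. If $(*)$ failed for this $\kappa$ and all $\delta$, we could pass to a limit of counterexamples. Their intervals converge to an interval with $W\in[\kappa/4,\kappa]$. Their functions $X$ converge locally uniformly, since they are monotone with a continuous limit. So $\beta(LI)$ converges as well, which is a contradiction.
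\end{proof}

Lemma \ref{rigid} counts the large values of $\beta$. The next lemma controls the squares of the small ones.

\begin{lemma}\label{decay}
There are $\sigma\in(0,1)$ and $C_2$, depending only on $r$, such that for every $\lambda\in(0,1)$ and every integer $j\ge1$ there are $b,C'>0$ with the following property. Let $\sigma\eps$ be $\lambda$-admissible. Consider non-overlapping dyadic intervals $I$ with $\eps/2\le W(I)\le\eps$ and $\beta(3I)\le b$. Then there are numbers $g_I\ge0$ with $\sum g_I\le C'E(\sigma\eps)$ such that
\begin{equation}\label{three}
\beta(3I')^2\le C_2\Big(4^{-j}\beta(3I)^2+64^{-j}\max_{I''}\beta(3I'')^2\Big)+g_I .
\end{equation}
Here $I'$ is any dyadic subinterval of $I$ of length $2^{-j}|I|$, and $I''$ runs over the dyadic intervals of length $16^{-j}|I|$ with $3I''\subset3I$.
\end{lemma}

\begin{proof}
Define an even kernel, vanishing outside $[-1,1]$, by
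\[
\chi(y)=2^{r-3}\psi'(|y|-\tfrac12)-r2^{r-2}\psi(|y|-\tfrac12).
\]
We have $\|\chi(\cdot+y)-\chi\|_1\le C|y|^{\min(1,r-1)}$. So the Fourier transform of $\chi$ decays like a power, and some convolution power $\chi^{*p}$, $p=p(r)$, is $C^2$.

Apply Lemma \ref{equi} at $\sigma\eps$ with a small $\delta$. Fix $I$, and let $g$ denote the value of the function from that lemma at the midpoint of $I$. If $g\ge\delta$, put $g_I=1$. From now on let $g<\delta$.

Change $u$ and $X$ affinely so that $\ell_{3I}(u)=u$ and $\eps_*$ becomes $Q$. We keep $V$ in the units of Lemma \ref{equi}. Then $W(I)/Q\in[1/(4\sigma),1/\sigma]$. We fix $\sigma$ so that $4p+12\le|I|\le C$ for small $b$. On $3I$ write
\[
X(u)=u+B\xi(u),\qquad B=3|I|\beta(3I),\qquad|\xi|\le1,
\]
where we may assume $B>0$. Let $Z=\frac52I$ and $h=C(\delta+b)$ with a large constant $C$. Below, $o(1)$ tends to zero with $\delta+b$, uniformly in everything else.

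\smallskip\noindent
1. \emph{We find a triple near each $z\in Z$.}
For small $\delta$ we have $V(3I)\le C+1/\lambda\le1/\delta$. So Lemma \ref{equi}(a) gives a triple for $v=V(z)$. Suppose $u\le z$; the other case is symmetric. Then $V(z,u^+)\ge A-3\delta$, and (\ref{calib}) gives
\[
Q(1-3\delta)\le W(z,u^+)\le W(u,u^+)\le Q(1+\delta).
\]
Since $|W(J)-Q|J|^{1+r}|\le Cb$ for $J\subset3I$, it follows that $|u-z|\le h$. For the same reason both cells of the triple lie in $3I$, and their lengths $l_\pm$ satisfy $|l_\pm-1|\le h$.

\smallskip\noindent
2. \emph{We linearize the equality of the two distortions.}
Let $J\subset3I$ have midpoint $y_J$ and length in $[1/2,2]$. Then $|a(J)-y_J|\le B$. The function
\[
y\mapsto\sup_{|\zeta|\le2}|\psi(y+B\zeta)-\psi(y)-B\zeta\psi'(y)|
\]
has norm $o(B)$ in $L^1[-1,1]$. For $r\ge2$ this is clear, and for $r<2$ splitting at $|y|=4B$ gives the bound $CB^r$. Expanding the equation for $a(J)$ and the integral for $W(J)$, we find
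\begin{align*}
a(J)&=y_J+\frac B{2\psi(|J|/2)}\int_J\psi'(y-y_J)\xi(y)\,dy+o(B),\\
W(J)&=Q|J|^{1+r}+rB\int_J\psi(y-y_J)\xi(y)\,dy+o(B).
\end{align*}
As $W(u^-,u)=W(u,u^+)$ and $(1+r)Q=2^{-r}$, we get
\[
l_+-l_-=-r2^rB\int_{-1}^1\psi(|y|-\tfrac12)\xi(u+y)\,dy+B\,o(1).
\]
The midpoints of the two cells have mean $u+(l_+-l_-)/4$. Hence the mean $\bar a$ of their codepoints $a_\pm$ satisfies
\begin{equation}\label{linear}
\bar a=u+B(\chi*\xi)(u)+B\,o(1).
\end{equation}
In particular $|\bar a-X(u)|\le h$.

\smallskip\noindent
3. \emph{We use the approximate optimality of the boundary.}
Let
\[
\omega=\sup\{|\xi(y)-\xi(y')|:y\in Z,\ |y-y'|\le2h\}.
\]
Suppose that $\tau=\bar a-X(u)-2B\omega$ is positive. For $y\in[u,u+\tau]$ we then have $h\ge\bar a-X(y)\ge\tau-(y-u)$. Since $a_+-a_-$ is close to $1$,
\[
|X(y)-a_+|^r-|X(y)-a_-|^r\ge c\,(\tau-(y-u)).
\]
Moving the boundary from $u$ to $u+\tau$ thus gains at least $c\tau^2$, and (\ref{almost}) gives $\tau\le C\sqrt g$. The opposite sign is treated alike, so $|\bar a-X(u)|\le2B\omega+C\sqrt g$. Using (\ref{linear}) and passing from $u$ to $z$, we obtain
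\[
|\xi-\chi*\xi|\le\eta:=3\omega+C\sqrt g/B+o(1)\qquad\text{on }Z .
\]
By iteration, $|\xi-\chi^{*p}*\xi|\le C\eta$ on $2I$. There the second derivative of $\chi^{*p}*\xi$ is bounded by $C$. We have $3I'\subset2I$, and $\Delta(3I')\ge c2^{-j}$ for small $b$. Therefore
\begin{equation}\label{pre}
\beta(3I')\le C2^jB(4^{-j}+\eta).
\end{equation}

\smallskip\noindent
4. \emph{We estimate $\omega$.}
Each $y\in Z$ lies in one of the intervals $I''$, and $3I''$ contains its $2h$-neighbourhood if $h$ is small. The slope of $\ell_{3I''}$ differs from $1$ by at most $C16^jB$. Hence
\[
B\omega\le C16^{-j}\max_{I''}\beta(3I'')+C16^jhB .
\]
Choose $\delta$ and $b$ so small that $16^jh+o(1)\le4^{-j}$. Then the square of (\ref{pre}) gives (\ref{three}) with $g_I=C4^jg$. In both cases $g_I\le C'g$, and Lemma \ref{equi}(b) bounds the sum.
\end{proof}

We now combine the lemmas on a range of levels where the excess is small. The function $\phi$ in the last step is of the kind used in \cite{BS,KNZ}.

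\begin{proposition}\emph{\textbf{(Ranges of small excess)}}\label{small}
There are $\gamma_*>0$ and $C$, depending only on $r$, such that the following holds. If $\gamma_n+1/n\le\gamma_*$ for $m\le n\le M$, then
\[
\log\frac{m^rD_m}{M^rD_M}\le C\Sigma,\qquad\text{where }\ \Sigma=1+\sum_{n=m}^M\frac{\gamma_n}n .
\]
\end{proposition}

\begin{proof}
The number $\gamma_*$ is chosen after all other constants.

\smallskip\noindent
1. \emph{We pass from levels to distortions.}
Put $y_n=\log(1+\gamma_n)$. By (\ref{steps}),
\[
0\le\log(\eps_n/\eps_{n+1})\le y_n+C/n-y_{n+1}\qquad(m\le n<M).
\]
In particular $\eps_{n+1}\ge\eps_n/2$, so that $t(s)\le2C_1s$ on $(\eps_M,\eps_m]$. Moreover, $\gamma_n+1/n\le2(y_n+C/n+y_{n+1})$, and hence
\begin{equation}\label{integral}
\int_{\eps_M}^{\eps_m}\gamma(s)\,\frac{ds}s\le2\sum_{n=m}^{M-1}\big((y_n+C/n)^2-y_{n+1}^2\big)\le C\Sigma .
\end{equation}

\smallskip\noindent
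2. \emph{We establish admissibility.}
Let $m'$ be the least $n\in[m,M)$ with $\eps_n\le\eps_m/2$ and $t_n\ge\eps_n/4$, and let $m'=M$ if there is none. As long as $\eps_n\ge\eps_m/4$, we have $n^rD_n\ge m^rD_m/8$. If $t_n<\eps_n/4$, then $D_{n+1}\ge(1-\frac1{2n})D_n$, so $n^rD_n$ does not decrease at this step. Consequently $(m')^rD_{m'}\ge m^rD_m/8$, and we may assume $m'<M$.

Suppose that $\eps_M<\eps\le\eps_{m'}$ and $t(\eps)\ge\eps/4$. Then $\eps$ is $\lambda_0$-admissible with $\lambda_0=\min(1/8,1/(2C_1))$. Fix $\theta\in(2^{-r},1/2)$. By (\ref{flat}) there is $b$ such that halving an interval with $\beta\le b$ multiplies its distortion by at most $\theta$. Let $\kappa_0$ be given by Lemma \ref{rigid} for $\lambda_0$, $b$ and $L=1$.

Assume $\eps'=\kappa_0\eps>\eps_M$ and put $n=N(\eps')$. All but $C\gamma_*n$ of the $\eps'$-cells have $\beta\le b$. Halving these gives $D_{2n+1}\le(\theta+C\gamma_*)n\eps'\le n\eps'/2$. Since $D_n\ge n\eps'/(1+\gamma_*)$, we find
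\[
t(\eps')\ge\frac{D_n-D_{2n+1}}{n+1}\ge\frac{\eps'}4 .
\]
Start from $\eps=\eps_{m'}$ and iterate. By monotonicity, $t(s)\ge\kappa_0s/4$ on $(\eps_M/\kappa_0,\eps_{m'}]$. So there is $\lambda=\lambda(r)$ such that every $\eps\in(\eps_M/\kappa_0,\eps_{m'}/2]$ is $\lambda$-admissible.

\smallskip\noindent
3. \emph{We introduce dyadic scales.}
Put $N_k=N(2^{-k})$. Lemmas \ref{rigid} and \ref{decay} will be used at $\eps=2^{-k}$ with finitely many choices of their parameters, all determined by $r$. After these choices we fix a large integer $k_*$. Let $\mathcal K$ be the set of integers $k$ with $2^{k_*}\eps_M<2^{-k}<2^{-k_*}\eps_{m'}$, and put
\[
\Gamma_k=\int_{2^{-k-k_*}}^{2^{-k+k_*}}\gamma(s)\,\frac{ds}s .
\]
For $k\in\mathcal K$ both lemmas apply, and their terms $E(\cdot)$ are at most $CN_k\Gamma_k$ by (\ref{doubling}). We have $\Gamma_k\le2k_*\gamma_*$, and $\sum_{\mathcal K}\Gamma_k\le Ck_*\Sigma$ by (\ref{integral}).

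We say that $I$ has \emph{scale} $k$ if $2^{-k-1}<W(I)\le2^{-k}$, and then write $n(I)=N_k$. A dyadic interval is \emph{flat} if $\beta(3I)\le b_1$. Put $\phi(I)=(|I|\Delta(I)^r)^{1/(1+r)}$. By (\ref{flat}) we can fix $b_1=b_1(r)$ so that the halves $I_\pm$ of a flat interval satisfy
\[
2^{-r-2}W(I)\le W(I_\pm)\le W(I)/4,
\]
and so that $\phi^{1+r}$ is comparable with $W$ on $I$ and on $I_\pm$. The family $\mathcal F_k$ of flat intervals of scale $k$ is then non-overlapping. By (\ref{doubling}),
\[
B_k:=N_k^{-1}\sum_{I\in\mathcal F_k}\beta(3I)^2\le12 .
\]

\smallskip\noindent
4. \emph{We show that $\sum_{\mathcal K}B_k\le C\Sigma$.}
Let $j\ge1$. In this step $C_j$ may depend on $j$, while $c$ and $C$ do not. For $k\in\mathcal K$ and $i\in\{j,4j\}$ put $\eps'=2^{-k-i(1+r)}$. By Lemma \ref{rigid} and (\ref{flat}), all but $C_j\gamma_*N_k$ of the $2^{-k}$-cells split into $2^i$ equal parts with $W\in[\eps'/2,2\eps']$. Each such part meets at most four $\eps'$-cells. Each exceptional cell, and the remainder, meets at most $C_j$. For small $\gamma_*$ this gives, together with (\ref{doubling}),
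\begin{equation}\label{growth}
c2^iN_k\le N(2^{-k-i(1+r)})\le C2^iN_k .
\end{equation}

Take $b$ from Lemma \ref{decay}. After decreasing it, $\beta(3I)\le b$ implies that $I$ and the intervals $I',I''$ in (\ref{three}) are flat, and that $W(I')/W(I)$ and $W(I'')/W(I)$ are within a factor $2$ of $2^{-j(1+r)}$ and $16^{-j(1+r)}$. If the scale of $I$ is in $\mathcal K$, then (\ref{growth}) and (\ref{doubling}) give $n(I')\ge c2^jn(I)$ and $n(I'')\le C16^jn(I)$. Summing (\ref{three}) over the $2^j$ intervals $I'$ yields
\begin{equation}\label{weighted}
\sum_{I'}\frac{\beta(3I')^2}{n(I')}\le C4^{-j}\Big(\frac{\beta(3I)^2}{n(I)}+\sum_{I''}\frac{\beta(3I'')^2}{n(I'')}\Big)+\frac{Cg_I}{n(I)} .
\end{equation}
Each $I''$ belongs to at most three intervals $I$.

If $I$ is the $j$-th ancestor of $I'$, then $3I\subset2^{j+2}I'$. By Lemma \ref{rigid} and (\ref{flat}), all but $C_jN_k\Gamma_k$ members $I'$ of $\mathcal F_k$ therefore have a $j$-th ancestor with $\beta(3I)\le b$. Omit $C_j$ values of $k$ at either end of $\mathcal K$, which costs at most $C_j$. For the other $k$, the scales of the associated $I$ and $I''$ lie in $\mathcal K$. Summation of (\ref{weighted}) now gives
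\[
\sum_{\mathcal K}B_k\le C4^{-j}\sum_{\mathcal K}B_k+C_j\Sigma .
\]
We fix $j$ with $C4^{-j}\le1/2$, and the claim follows.

\smallskip\noindent
5. \emph{We compare consecutive scales.}
For flat $I$ we have $\Delta(I_\pm)=\frac12(1\pm x)\Delta(I)$ with $|x|\le C\beta(3I)$. In $\phi(I_-)+\phi(I_+)$ the terms linear in $x$ cancel. Thus
\begin{equation}\label{loss}
\phi(I_-)+\phi(I_+)\ge(1-C\beta(3I)^2)\,\phi(I).
\end{equation}
Let $\mathcal A_k$ consist of the maximal dyadic intervals with $W\le2^{-k}$ whose parent is flat. They do not overlap and have $W\ge2^{-k-r-2}$, so there are at most $CN_k$ of them.

Conversely, let $J$ be a $2^{-k}$-cell with $\beta(20J)$ sufficiently small. By (\ref{flat}), a maximal dyadic interval with $W\le2^{-k}$ which contains the midpoint of $J$ has length between $|J|/4$ and $2|J|$, and its parent is flat. For $k\in\mathcal K$, Lemma \ref{rigid} shows that at least half of the cells are of this kind. Each member of $\mathcal A_k$ meets at most three cells. Hence $\Phi_k=\sum_{I\in\mathcal A_k}\phi(I)$ satisfies
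\begin{equation}\label{Phi}
cN_k2^{-k/(1+r)}\le\Phi_k\le CN_k2^{-k/(1+r)}\qquad(k\in\mathcal K).
\end{equation}

Let $k,k+1\in\mathcal K$. A member of $\mathcal A_k$ of scale larger than $k$ also belongs to $\mathcal A_{k+1}$. If it has scale $k$ and is flat, both of its halves belong to $\mathcal A_{k+1}$. By Lemma \ref{rigid}, at most $CN_k\Gamma_k$ members have scale $k$ and are not flat. So (\ref{loss}) and (\ref{Phi}) give
\[
\Phi_{k+1}\ge(1-C(B_k+\Gamma_k))\Phi_k .
\]
Since (\ref{Phi}) also gives $\Phi_{k+1}\ge c\Phi_k$, we obtain $\log(\Phi_k/\Phi_{k+1})\le C(B_k+\Gamma_k)$. The sum of these terms is at most $C\Sigma$.

By (\ref{Phi}), $\Phi_k^{1+r}$ is at least $c(m')^rD_{m'}$ for the first $k\in\mathcal K$ and at most $CM^rD_M$ for the last. This proves the assertion if $\mathcal K\neq\emptyset$. Otherwise $\eps_{m'}\le C\eps_M$, and $(m')^rD_{m'}\le CM^rD_M$ holds directly.
\end{proof}

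It remains to remove the assumption that the excess is small. This is possible because, by (\ref{steps}), a large excess is always preceded by many levels of appreciable excess.

\begin{theorem}\label{main}
For every $r>1$ there is a constant $K$ with the following property. Let $\mu$ be non-atomic with finite $r$-th moment. If $K\le m\le M$ and $\gamma_n\le n/K$ for $m\le n\le M$, then
\[
\log\frac{m^rD_m}{M^rD_M}\le K+K\sum_{n=m}^M\frac{\gamma_n}n .
\]
\end{theorem}

\begin{proof}
Define $\Sigma$ as before. For large $K$ we have $1/m\le\gamma_*/2$, and (\ref{steps}) gives
\begin{equation}\label{crude}
\log(D_n/D_{n+1})\le2C_1(1+\gamma_n)/n\qquad(m\le n\le M).
\end{equation}
Divide $[m,M]$ into the blocks $[2^im,2^{i+1}m]\cap[m,M]$, $i\ge0$. Call a block bad if it contains an $n$ with $\gamma_n>\gamma_*/2$. For such $n$, the second inequality in (\ref{steps}) shows that $\gamma_l\ge c$ for $(1-c)n\le l\le n$. So every bad block except possibly the first contributes, together with its predecessor, at least a fixed positive amount to $\Sigma$. There are thus at most $C\Sigma$ bad blocks, and at most $C\Sigma$ maximal runs of other blocks.

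Across each bad block and each run, $\log(n^rD_n)$ decreases by at most $C+C\sum\gamma_n/n$, the sum being taken over that block or run. This follows from (\ref{crude}) in the first case and from Proposition \ref{small} in the second. Adding these bounds proves the theorem.
\end{proof}

\begin{corollary}\label{lower}
Let $\mu$ be non-atomic with finite $r$-th moment, $r>1$.
\begin{itemize}
\item[(a)] If $\sum\gamma_n/n<\infty$, then $\liminf n^rD_n>0$. In particular, $\sum\gamma_n/n=\infty$ if $\mu$ is singular and has a finite moment of order larger than $r$.
\item[(b)] If $\underline d(\mu)\le d$ with $0<d<1$, then $\limsup\gamma_n\ge\frac rK(\frac1d-1)$.
\end{itemize}
\end{corollary}

\begin{proof}
If the series converges, then $\gamma_n/n\to0$. So Theorem \ref{main} applies for a large fixed $m$ and all $M\ge m$. Together with (\ref{zador}) this gives (a). If $\limsup\gamma_n<\gamma<\infty$, the theorem bounds $n^{r+K\gamma}D_n$ away from zero. Then $\underline d(\mu)\ge r/(r+K\gamma)$, which gives (b).
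\end{proof}

\section{Singular distributions with small excess}

All examples in this section have support $[0,1]$, so their Gersho quantizers are unique \cite[Proposition 2.5]{Kr}. We begin with self-similar measures, for which renewal theory is a standard tool (cf. \cite{GL05}).

\begin{proposition}\emph{\textbf{(Self-similar examples)}}\label{selfsim}
For a dense set of $\alpha\in(r,\infty)$ there is a singular non-atomic distribution with support $[0,1]$ such that $n^{1+\alpha}\eps_n$ has a positive finite limit, $\underline d(\mu)=r/\alpha$, and $\limsup\gamma_n\le e(1+\alpha)$.
\end{proposition}

\begin{proof}
For $0<\vartheta<1/2$ let $\mu$ be the self-similar measure of the maps $x\mapsto\vartheta x$ and $x\mapsto\vartheta+(1-\vartheta)x$ with weights $1-\vartheta$ and $\vartheta$. Lebesgue measure belongs to the reversed weights, so $\mu$ is singular by the strong law of large numbers.

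The graph of $X$ consists of two affine copies of itself, on which $W$ is multiplied by $\pi_0=(1-\vartheta)\vartheta^r$ and $\pi_1=\vartheta(1-\vartheta)^r$. Define $q$ by $\pi_0^q+\pi_1^q=1$ and put $\alpha=1/q-1$. Then $\alpha$ is continuous in $\vartheta$, with limits $\infty$ at $0$ and $r$ at $1/2$. The ratio $\log\pi_0/\log\pi_1$ is analytic and nonconstant in $\vartheta$. We discard the countably many $\vartheta$ for which it is rational.

At most one member of a non-overlapping family can overlap both copies. Hence
\[
N(\eps)=N(\eps/\pi_0)+N(\eps/\pi_1)+z(\eps),\qquad z(\eps)\in\{0,1\}.
\]
The step function $z$ vanishes for $\eps>\eps_1$ and equals $1$ just below $\eps_1$. So $e^{-qx}N(e^{-x})$ solves a non-lattice renewal equation whose inhomogeneous term $e^{-qx}z(e^{-x})$ is directly Riemann integrable. By the key renewal theorem \cite[XI.1]{Fe} it converges, as $x\to\infty$, to the integral of this term divided by the mean step. Thus $n^{1+\alpha}\eps_n$ has a positive finite limit.

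A partition into $n$ intervals cuts at most $n-1$ of the $\eps_l$-cells, so
\begin{equation}\label{cut}
D_n\ge(l-n+1)\eps_l\qquad(l\ge n).
\end{equation}
With $l=\lceil(1+1/\alpha)n\rceil$ we get $\limsup n\eps_n/D_n\le\alpha(1+1/\alpha)^{1+\alpha}\le e(1+\alpha)$. In particular $D_n$ has the order $n^{-\alpha}$.
\end{proof}

To make the excess tend to zero, we place copies of one such measure side by side and let their sizes decrease very slowly.

\begin{theorem}\label{example}
There is $\tau=\tau(r)>0$ with the following property. Let $\omega:\mathbb N\to(0,1]$ be nonincreasing, let $\sqrt n\,\omega(n)$ be nondecreasing, and let $\sum\omega(n)/n=\infty$. Then there is a singular non-atomic distribution with support $[0,1]$ such that $\gamma_n\le\omega(n)$ for all large $n$, and
\[
n^rD_n=O\Big(\exp\Big(-\tau\sum_{l\le n}\frac{\omega(l)}l\Big)\Big).
\]
\end{theorem}

\begin{proof}
The constants $C$ below do not depend on $\tau\le1/8$ or on $\omega$.

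\smallskip\noindent
1. \emph{We construct the distribution.}
Choose $k_0$ with $\tau2^{k_0}\omega(2^{k_0})\ge1$. Put $M_{k_0}=2^{k_0}$ and
\[
f_k=M_k\omega(M_k),\qquad n_k=\lceil\tau f_k\rceil,\qquad M_{k+1}=2(M_k-n_k).
\]
By induction, $n_k\le2\tau f_k\le M_k/4$ and
\begin{equation}\label{ratios}
\tfrac32\le M_{k+1}/M_k\le2,\qquad\sqrt{3/2}\le f_{k+1}/f_k\le2 .
\end{equation}
The numbers $T_k=2^{-k}M_k$ satisfy $T_{k_0}=1$ and $T_{k+1}=T_k-n_k2^{-k}\le(1-\tau\omega(M_k))T_k$. Hence
\begin{equation}\label{tail}
T_k\le\exp\Big(-\tau\sum_{M_{k_0}\le l<M_k}\frac{\omega(l)}l\Big)\to0 .
\end{equation}
So we can fill $[0,1)$ from left to right with $n_k$ blocks of length $2^{-k}$ for $k=k_0,k_0+1,\dots$

Let $Y$ be the quantile function of a fixed measure from Proposition \ref{selfsim} with $1+\alpha\ge4(1+r)$. Its counting function satisfies $N^Y(\eps)\le C\eps^{-1/(4(1+r))}$. On a block $[x,x+l]$ put $X(u)=x+lY((u-x)/l)$. This is the quantile function of a singular non-atomic distribution with support $[0,1]$.

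\smallskip\noindent
2. \emph{We compare it with the uniform distribution.}
For large $n$ write $\eps_n=Qh^{1+r}$ and choose $k$ with $2^{-k}\le h<2^{1-k}$. Let $Z=[1-T_k,1]$. There we have $|X(u)-u|\le h$. For $I\subset Z$ put $\eta(I)=h^{-2}\int_I|X(u)-u|\,du$. By (\ref{ratios}),
\[
\eta(Z)\le\sum_{i\ge k}n_i4^{k-i}\le C\tau f_k .
\]
Let $I\subset Z$ with $|I|\le2Q^{-1/r}h$. The values of $X$ and of the identity on $I$, and their best constant approximations, all lie in an interval of length $Ch$. The mean value theorem gives
\begin{equation}\label{compare}
\big|W(I)/\eps_n-(|I|/h)^{1+r}\big|\le C\eta(I).
\end{equation}
For longer $I\subset Z$ the triangle inequality gives $W(I)\ge|I|h^r\ge(1+r)\eps_n|I|/h$. As $y^{1+r}+r\ge(1+r)y$ for $y\ge0$, every interval $I\subset Z$ satisfies
\[
W(I)/\eps_n+r\ge(1+r)|I|/h-C\eta(I).
\]
Intersect an optimal partition with $Z$ and sum. We obtain
\begin{equation}\label{exlow}
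D_n/\eps_n+rn\ge(1+r)T_k/h-C\tau f_k .
\end{equation}

\smallskip\noindent
3. \emph{We count the Gersho cells.}
By (\ref{compare}), an $\eps_n$-cell $I\subset Z$ satisfies $1\le|I|/h+C\eta(I)$. Every other cell lies in a block of length $2^{-i}$ with $i<k$, or has the right endpoint of such a block in its interior. One block accounts for at most $1+N^Y(2^{i(1+r)}\eps_n)\le C2^{(k-i)/4}$ cells. Since $2^{1/4}<\sqrt{3/2}$, relation (\ref{ratios}) yields
\begin{equation}\label{exup}
n\le T_k/h+C\eta(Z)+C\sum_{i<k}n_i2^{(k-i)/4}\le T_k/h+C\tau f_k .
\end{equation}

\smallskip\noindent
4. \emph{We choose $\tau$.}
From (\ref{exlow}), (\ref{exup}) and $D_n\le n\eps_n$ we get
\[
D_n/\eps_n\ge n-C\tau f_k,\qquad|n-T_k/h|\le C\tau f_k .
\]
Here $M_k/2<T_k/h\le M_k$ and $f_k\le M_k$. For small $\tau$ it follows that $M_k/4\le n\le2M_k$, and hence $f_k\le Cn\omega(n)$. Thus $1/(1+\gamma_n)\ge1-C\tau\omega(n)$, which gives $\gamma_n\le\omega(n)$ once $C\tau\le1/2$. Finally, $n^rD_n\le Q(nh)^{1+r}\le CT_k$. Together with (\ref{tail}) and $n\le2M_k$ this proves the second assertion.
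\end{proof}

For these distributions both sides of (\ref{rule}) have the order $\sum_{n\le M}\omega(n)/n$ when $m$ is large and fixed and $M\to\infty$. Combining the lower bounds with the examples, we arrive at the following result.

\begin{corollary}\label{sharp}
Let $r>1$.
\begin{itemize}
\item[(a)] Let $\omega:\mathbb N\to(0,1]$ be nonincreasing, with $\sqrt n\,\omega(n)$ nondecreasing. A compactly supported singular non-atomic distribution with $\gamma_n=O(\omega(n))$ exists if and only if $\sum\omega(n)/n=\infty$.
\item[(b)] For $0<d<1$ let $G(d)$ be the infimum of $\limsup\gamma_n$ over all non-atomic $\mu$ with finite $r$-th moment and $\underline d(\mu)\le d$. Then
\[
c\Big(\frac1d-1\Big)\le G(d)\le C\Big(\frac1d-1\Big),
\]
where $c,C>0$ depend only on $r$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Corollary \ref{lower}(a) and Theorem \ref{example}. The lower bound in (b) is Corollary \ref{lower}(b). For the upper bound put $\omega=(r/\tau)(1/d-1)$. If $\omega\le1$, Theorem \ref{example} with this constant sequence gives $D_n=O(n^{-r/d})$ and $\limsup\gamma_n\le\omega$. If $\omega>1$, apply Proposition \ref{selfsim} with some $\alpha\in[r/d,2r/d]$, and note that then $e(1+\alpha)\le C(1/d-1)$.
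\end{proof}

\section{Concluding remarks}

\begin{remark}
Kreitmeier \cite[Remark 4.4]{Kr} asks whether Gersho quantizers attain the quantization coefficient of those singular distributions for which it exists, such as the self-similar ones in \cite{GL05}. If $n^{r/d}D_n$ has a positive finite limit $\overline C$ with $d<1$, then Corollary \ref{lower}(b) gives
\[
\limsup_{n\to\infty}n^{r/d}D_n^G\ge\Big(1+\frac rK\Big(\frac1d-1\Big)\Big)\overline C .
\]
So the upper Gersho coefficient is always strictly larger, by a factor bounded below in terms of $r$ and $d$ alone. For Cantor distributions with oscillating $n^{r/d}D_n$ we obtain the same bound for $\limsup D_n^G/D_n$, but no comparison of the two upper coefficients.
\end{remark}

\begin{remark}
The assumption $\gamma_n\le n/K$ cannot be omitted from Theorem \ref{main}. By (\ref{cut}) we always have $\gamma_n\le n-1$. For $M=m+1$ the right hand side of (\ref{rule}) is therefore at most $3K$. The left hand side is arbitrarily large if $\mu$ is spread evenly over $M$ very short intervals with fixed centres.
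\end{remark}

\begin{remark}
For compactly supported $\mu$, convergence of $\sum\gamma_n/n$ forces a nonzero absolutely continuous part, but not absolute continuity. Use one block of length $1/2$ in the proof of Theorem \ref{example} and put $X(u)=u$ on $Z=[1/2,1]$. The estimates of steps 2 and 3 then give $\gamma_n=O(n^{-3/4})$.
\end{remark}

\begin{remark}
Lemma \ref{rigid} rests on compactness, so our proof gives no numerical value for $K$. We do not know whether $G(d)/(1-d)$ converges as $d\to1$. The proof also depends on the order of the real line, through Lemma \ref{lagr} and the phases $\Theta_s$. We do not know whether (\ref{rule}) has a counterpart for vector quantizers.
\end{remark}

\end{document}
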